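# Integer Forecast Reconciliation on Networks: Sharp Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecast reconciliation on a network adjusts the forecasts for nodes, edges and paths until they add up. Sharma, Estella Aguerri and Guimarans showed that the smallest adjustment can be found in polynomial time under absolute and squared error, and raised asymmetric losses and discrete resources as open directions. We determine how far their result extends when the reconciled forecasts must be whole numbers.

Suppose that every path has at most $k$ edges and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If under-forecasting costs $\kappa\ge1$ times as much as over-forecasting, the best polynomial-time approximation ratio is $(2\ln(1+\kappa)+o(1))\,k$. For absolute error this is $(\ln 4+o(1))\,k$. For the loss $|z|^p$, the best ratio is $(2+o(1))\,k$ when $1<p\le2$ and $\Theta(k^{p/2})$ when $p>2$.

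Under absolute error, a short rule attains the threshold: compute the real-valued adjustment, multiply it by $\ln 2$, and round at random. We also prove, with no complexity assumption, that the worst ratio between the integer and real optima on integer data is $(\ln4+o(1))\,k$.

## 1 Introduction

A logistics planner forecasts the number of trucks on each route, on each lane and at each site. Produced separately, these forecasts rarely agree, and reconciliation replaces them with the nearest coherent ones. If the result is used to book vehicles, it must also be integral. On a tree hierarchy this requirement causes no computational difficulty. On a network, changing one route disturbs every lane and site along it, and those are shared with other routes.

Sharma, Estella Aguerri and Guimarans [1] formulated the real-valued network problem as Hierarchical Flow Reconciliation (HFR). Their method, FlowRec, solves it by linear programming for mean absolute error (MAE) and by quadratic programming for mean squared error (MSE). They describe the MAE case as a min-cost flow problem, which suggests that integer data might give an integer optimum.

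Three nodes suffice to rule this out. Take the edges $12$, $23$ and $13$, and let each edge be a path. Forecast $0$ on every path and $1$ on every edge and node. Half a truck on each path gives total absolute error $3$. Every integer solution has error at least $4$: each path and its edge together cost at least $1$, and the node values have an even sum, so they cannot all equal $1$.

We determine how large this effect can be and how much of it an efficient algorithm can avoid:

1. For the asymmetric linear (pinball) loss, which includes MAE, we find the approximation threshold with its exact leading constant.
2. We do the same for $|z|^p$ with $1<p\le2$, which includes MSE. The constant jumps from $\ln4$ to $2$ as soon as $p$ exceeds $1$. For $p>2$ we find the order of growth.
3. For the pinball loss, we show that the integrality gap of the FlowRec linear program matches the threshold. No other efficient method can therefore improve on it to leading order.

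Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results, and Sections 5 and 6 give open questions and conclusions. All proofs are in Appendix A.

## 2 Background and Related Work

Most reconciliation methods, including MinT [2], return real numbers. The same holds for recent work on very large instances [3] and on robust losses [4]. The closest work to ours is [1], from which we take the network model. Its hardness claim concerns exact optimization under the $\ell_0$ loss, and it does not treat integer forecasts.

For count data, probabilistic methods reconcile distributions on the integers [5, 6]. The study [7] computes integer point forecasts by minimizing a weighted $\ell_1$ distance with a mixed-integer program. On a tree the summing matrix is totally unimodular, so separable convex losses can be minimized over the integers in polynomial time [8].

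On a network, integer reconciliation is a special closest vector problem. The general problem admits no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [9]. Engelbeen, Fiorini and Kiesel [10] round combinations of 0/1 vectors with an additive error that grows with the dimension. Our bounds are multiplicative and independent of the size of the network. We know of no earlier approximation threshold for integer reconciliation.

Our algorithms build on randomized rounding [11]. Scaling by a logarithm before rounding is familiar from set cover, and our MSE upper bound is the usual variance calculation. For $p>2$ we combine bitwise rounding [12] with the Gram–Schmidt walk [13]; see [14] for related $\ell_p$ balancing results.

The main work lies in the lower bounds with exact constants. They start from Chan's theorem [15] and borrow Feige's partition systems [16], Trevisan's degree reduction by sampling [17], and the expansion argument of Berinde et al. [18]. The new difficulty is that adjustments can have either sign and any size, so they can cancel. The lower bound for $p>2$ adapts the Hadamard mixing of Charikar, Newman and Nikolov [19].

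## 3 Integer Forecasting on Networks

**Definition 1 (Flow Aggregation Matrix [1]).** Let $G=(V,E)$ be a directed network with a given set $\mathcal P$ of simple paths. Let $\mathbf A$ be the 0/1 matrix whose rows record which paths use each node and each edge. The flow aggregation matrix is $\mathbf S=\binom{\mathbf A}{\mathbf I}$. A forecast is *coherent* if it equals $\mathbf S\mathbf b$ for some $\mathbf b\in\mathbb R^{\mathcal P}$.

Throughout, every path has at most $k$ edges, so each column of $\mathbf A$ has at most $2k+1$ ones.

**Definition 2 (Losses).** Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The *pinball loss* is $f(z)=z_++\kappa z_-$, for a fixed rational $\kappa\ge1$. The *power loss* is $f(z)=|z|^p$, for a fixed rational $p>1$. For a vector, $f(\mathbf z)=\sum_i f(z_i)$. We put
$$\lambda=\ln(1+\kappa),\qquad \lambda'=\ln(1+1/\kappa).$$

Up to normalization, MAE is the case $\kappa=1$ and MSE is the case $p=2$.

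**Problem 1 (Integer HFR).** Given $G$, $\mathcal P$ and rational base forecasts $\hat{\mathbf y}$, find $\mathbf b$ attaining
$$\mathrm{OPT}=\min_{\mathbf b\in\mathbb Z^{\mathcal P}} f(\mathbf S\mathbf b-\hat{\mathbf y}).$$

Allowing real $\mathbf b$ gives HFR, whose optimum we denote by $\mathrm{OPT}_{\mathbb R}$.

**Definition 3 (Approximation Threshold).** The threshold $\rho_f(k)$ is the infimum of all $\rho$ for which some randomized polynomial-time algorithm has expected loss at most $\rho\cdot\mathrm{OPT}$ on every instance of Problem 1 with paths of at most $k$ edges. The polynomial may depend on $f$ and $k$.

To *round $t$ at random* means to return $\lfloor t\rfloor$ or $\lceil t\rceil$, with probabilities that make the mean equal to $t$. Coordinates of a vector are rounded independently.

## 4 Properties of Integer HFR

> **Algorithm 1: Scaled Rounding (pinball loss)**
>
> **Require:** network $G$, paths $\mathcal P$, base forecasts $\hat{\mathbf y}$
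>
> **Ensure:** coherent integer forecasts
>
> 1. Round $\hat{\mathbf y}$ at random, and let $\hat{\mathbf b}$ be the path block of the result.
> 2. Solve HFR for the rounded forecasts. Write its path values as $\hat{\mathbf b}+\mathbf x$.
> 3. Multiply the positive entries of $\mathbf x$ by $\lambda$ and the negative entries by $\lambda'$.
> 4. Round the scaled vector at random to $\mathbf x'$, and return $\mathbf S(\hat{\mathbf b}+\mathbf x')$.

Our main result shows that Algorithm 1 is asymptotically optimal and gives the corresponding limits for power losses.

**Theorem 1 (Approximation Threshold).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For each fixed loss, as $k\to\infty$, the threshold is as follows.*

| Loss | $\rho_f(k)$ |
|---|---|
| Pinball, $\kappa\ge1$ | $(2\ln(1+\kappa)+o(1))\,k$ |
| Power, $1<p\le2$ | $(2+o(1))\,k$ |
| Power, $p>2$ | $\Theta(k^{p/2})$ |

Theorems 2 and 3 give the lower bounds, and Theorems 4 and 5 give the upper bounds.

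### 4.1 Hardness of Integer HFR

Both lower bounds hold on acyclic networks with integer base forecasts and no weights or side constraints.

**Theorem 2 (Linear Lower Bounds).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $\rho_f(k)\ge(2\lambda-o(1))k$ for the pinball loss, and $\rho_f(k)\ge(2-o(1))k$ for every power loss.*

**Theorem 3 (Lower Bound for High Powers).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $p>2$, $\rho_f(k)=\Omega(k^{p/2})$.*

### 4.2 Computing Integer Reconciled Forecasts

**Theorem 4 (Scaled Rounding).** *For integer base forecasts, Algorithm 1 has expected loss at most $(2k+2)\lambda\cdot\mathrm{OPT}_{\mathbb R}$. For arbitrary base forecasts, its expected loss is at most $\big((2k+2)\lambda+1+\kappa\big)\mathrm{OPT}$.*

**Theorem 5 (Power Losses).** *For $1<p\le2$, $\rho_f(k)\le2k+2$. For $p>2$, $\rho_f(k)=O(k^{p/2})$.*

The proofs explain the jump at $p=1$. Under MAE it pays to apply only about 69% of the adjustment, because the bias costs less than the rounding noise it removes. For $p>1$, heavily shared edges make any fixed relative bias too expensive.

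Theorem 1 also holds under the constraint $\mathbf b\ge\mathbf 0$ when the path forecasts are nonnegative. Once this constraint is added to the relaxation, each of our rounding procedures preserves it, since $\lambda'<1$. For the lower bounds, adding $\mathbf S\mathbf 1$ to the base forecasts makes the planted solutions nonnegative.

### 4.3 Relationship to FlowRec

The next result needs no complexity assumption.

**Corollary 1 (Price of Integrality).** *For the pinball loss, the supremum of $\mathrm{OPT}/\mathrm{OPT}_{\mathbb R}$ over instances with incoherent integer base forecasts is $(2\ln(1+\kappa)+o(1))\,k$.*

The MAE reported by FlowRec can thus be smaller than that of every integer plan by a factor of about $1.386k$.

## 5 Future Research Directions

We leave three questions open. First, our constants are asymptotic, and the thresholds for small $k$ are unknown. Second, the leading constant for $p>2$ is undetermined. Third, the reduction behind Theorem 2 is randomized, and it would be useful to have a deterministic one.

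## 6 Conclusion

Polynomial-time solvability of HFR does not extend to whole numbers unless $\mathrm{NP}\subseteq\mathrm{BPP}$. What remains is an approximation guarantee governed by path length and independent of network size. We found its exact leading constant for absolute, asymmetric linear and squared error. In each case a convex relaxation followed by a short rounding rule attains it.

## Appendix A: Properties of Integer HFR

### A.1 Hardness of Integer HFR

We first show that it suffices to construct a sparse 0/1 matrix.

**Lemma 1 (Network Embedding).** *Let $\mathbf M$ be a 0/1 matrix with between $1$ and $\Delta$ ones per column and at most $C$ ones per row. Let $\mathbf r$ be an integer vector, and let $g\ge2$ be an integer with $\Delta(g+1)\le k$. In polynomial time one can build an acyclic network, with one path of at most $k$ edges per column, and a 0/1 matrix $\mathbf H$ with $O_{C,\Delta}(1)$ rows. For every integer vector $\mathbf h$, this network has explicit integer base forecasts under which path values $\mathbf x$ have loss*
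$$f(\mathbf x)+(2g-1)\,f(\mathbf M\mathbf x-\mathbf r)+f(\mathbf H\mathbf x-\mathbf h).\tag{1}$$

*Proof.* Greedily color the rows with $C\Delta$ colors so that rows sharing a column differ in color. For each color $c$ create nodes $s_c$ and $t_c$, with edges $t_c\to s_{c'}$ for all $c'>c$. Add $C$ origins, each with an edge to every $s_c$. Call all these nodes and edges *hubs*. For each row of color $c$, add a private route of $g$ edges from $s_c$ to $t_c$.

A column becomes a path that starts at an origin and follows the routes of its rows in order of color. Identical columns number at most $C$ and receive different origins. Each path has at most $\Delta(g+1)$ edges.

Forecast $0$ on the paths and $\mathbf h$ on the hubs. Forecast $r_i$ on the $g$ edges and $g-1$ inner nodes of route $i$. With $\mathbf H$ the hub–path incidence matrix, the loss is (1). ∎

We discard zero columns before applying the lemma, which does not affect the optimum. In our applications $C$ and $\Delta$ do not depend on the input size. Hence $\mathbf H\mathbf x$ lies in a box with polynomially many integer points whenever $\mathbf x\in\{0,\pm1\}^{\mathcal P}$, and we can try every $\mathbf h$ in that box.

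This gives the following reduction principle. Suppose that the first two terms of (1) total at most $c_1$ for some $\{0,\pm1\}$-vector in YES instances, and at least $c_2$ for every integer vector in NO instances. Then an algorithm with ratio below $c_2/c_1$ distinguishes the two cases. Indeed, by Markov's inequality, a constant number of runs on the right $\mathbf h$ finds a loss below $c_2$ with probability at least $0.99$.

#### The source problem

Let $q\ge3$ be prime. An instance has $N$ constraints. Constraint $u$ has distinct variables $w(u,t)$ and shifts $c(u,t)\in\mathbb F_q$, indexed by $t\in\mathbb F_q$. An assignment $\varphi$ of values in $\mathbb F_q$ to the variables gives $u$ the *word*
$$t\mapsto\varphi(w(u,t))-c(u,t).$$
The constraint is *satisfied* if its word is an affine function of $t$.

**Theorem (Chan [15]).** *For every $\eta>0$ it is NP-hard to distinguish the following cases.*

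- *YES: some assignment satisfies at least $(1-\eta)N$ constraints.*
- *NO: under every assignment, the word of a uniformly random constraint is within total variation distance $\eta$ of uniform on $\mathbb F_q^{\,q}$.*

This is Chan's main theorem for the subgroup of affine functions, which is balanced and pairwise independent. We state soundness in the form established by his proof, which makes the bias of every nontrivial character arbitrarily small. We take $\eta=q^{-2}$.

A *label* is one of the $q^2$ affine functions $a:\mathbb F_q\to\mathbb F_q$. A *slot* is a pair $e=(u,t)$, and we put $\pi_e(a)=a(t)+c(u,t)$. To draw a *$K$-star*, take the variable of a uniformly random slot, and then draw $K$ independent uniform slots $e_1,\dots,e_K$ holding that variable. Each $e_\ell$ is uniform over all slots. We write $u_\ell$ for its constraint.

**Lemma 2 (Disagreement).** *Two distinct labels have the same image under $\pi_e$ for at most one slot of each constraint. In a NO instance with $q$ large, let each constraint $u$ have lists $T_u,T'_u$ of at most $L$ labels each. Then, for a random 2-star,*
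$$\mathbb E\,\#\{(a,a')\in T_{u_1}\times T'_{u_2}:\pi_{e_1}(a)=\pi_{e_2}(a')\}\le L^2q^{-1/2}.$$

*Proof.* Distinct affine functions agree in at most one point, which is the first claim.

Let $j=\lfloor\sqrt q/2\rfloor$. A uniform word agrees with some affine function in $j$ or more places with probability at most $q^2\binom qj q^{-j}\le q^2/j!$. So every assignment $\varphi$ and every labeling $(a_u)$ satisfy
$$\Pr_{e=(u,t)}[\pi_e(a_u)=\varphi(w(e))]\le j/q+q^2/j!+\eta\le q^{-1/2}.$$
Given a second labeling $(a'_u)$, define $\varphi(w)=\pi_{e'}(a'_{u'})$ for a random slot $e'=(u',t')$ holding $w$. Averaging over $\varphi$ proves the second claim for $L=1$. In general, cover each family of lists by $L$ labelings and sum over the $L^2$ pairs. ∎

#### The construction

Fix $0<\varepsilon<1/20$. Asymptotic notation refers to $k\to\infty$ with $f$ and $\varepsilon$ fixed, uniformly in $N$, and all statements are for sufficiently large $k$. Set
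$$D=\lceil\sqrt k\rceil,\qquad K=\lceil3/\varepsilon\rceil,$$
and choose a prime $q$ with $(\ln k)^3\le\ln q\le(\ln k)^3+1$. Thus $q$ exceeds every fixed power of $k$, while $\ln q=o(D)$. The other parameters depend on the loss.

- Pinball loss: $J=\lceil\kappa/\varepsilon\rceil$, $W=JN$ and $\gamma=\lambda$.
- Power loss: $J=1$, $W=2N$, $\gamma=1$ and $s=\lceil k^{1/(p-1)}\rceil$.

By repeating all constraints, assume that $N\ge q$ and, for the power loss, that $s$ divides $N$.

A *site* is a pair $(u,i)$ with $i\in\{0,\dots,J\}$. The matrix has one column $(u,i,a)$ for each site and label. Each row is a set of columns with an integer target.

1. **Balance rows (both losses, target 0).** Draw a 2-star, a uniform $i\in[J]$ and a uniform $\sigma\in\mathbb F_q$. The row contains the columns $(u_1,0,a)$ with $\pi_{e_1}(a)=\sigma$ and the columns $(u_2,i,a)$ with $\pi_{e_2}(a)=\sigma$. Draw $DNq$ such rows independently.
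2. **Cover rows (pinball loss, target 1).** Draw a $K$-star, a uniform $i\in[J]$ and a uniform function $\psi:\mathbb F_q\to[K]$. For each $\ell\in[K]$, the row contains the columns $(u_\ell,i,a)$ with $\psi(\pi_{e_\ell}(a))=\ell$. These $K$ sets are disjoint, because $u_\ell=u_{\ell'}$ implies $e_\ell=e_{\ell'}$. Draw $DW$ such rows independently.
3. **Group rows (power loss).** For each $i\in\{0,1\}$, split the sites $(u,i)$ into groups of size $s$. Each group gives one row containing all its columns. The target is $-s$ if $i=0$ and $s$ if $i=1$.

Let $\omega_j$ be the expected number of balance rows containing column $j$. It equals $D$ if $i=0$ and $D/J$ otherwise. For the pinball loss, a column with $i\ge1$ also lies in $D$ cover rows in expectation.

Delete each column whose number of balance rows or of cover rows exceeds $1+\varepsilon$ times its expectation. Call the resulting matrix $\mathbf M$, its targets $\mathbf r$ and its balance block $\mathbf B$. We regard vectors as zero on deleted columns. Columns of $\mathbf M$ have at most $\Delta=\lfloor(1+3\varepsilon)D\rfloor$ ones, and row sizes are bounded independently of $N$.

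If $d_j$ is the number of rows containing $j$ before deletion, then the Chernoff and Cauchy–Schwarz inequalities give
$$\mathbb E\big[d_j\,\mathbf 1\{j\text{ is deleted}\}\big]\le e^{-\Omega(D)}.\tag{2}$$

**Lemma 3 (Completeness).** *In a YES instance, with probability at least $0.9$, some $\{0,\pm1\}$-vector $\mathbf x$ has $f(\mathbf x)\le(1+\varepsilon)W$ and $f(\mathbf M\mathbf x-\mathbf r)\le N/k^2$.*

*Proof.* Fix a good assignment $\varphi$. Let $a_u$ be the word of $u$ if $u$ is satisfied, and any label otherwise. Put $-1$ on $(u,0,a_u)$, put $+1$ on $(u,i,a_u)$ for $i\ge1$, and put $0$ elsewhere. The cost $f(\mathbf x)$ is $(J+\kappa)N$ for the pinball loss and $2N$ for the power loss. Both are at most $(1+\varepsilon)W$.

Before deletion, every group row meets its target. Consider a star on a variable $w$ whose constraints are all satisfied, so that $\pi_{e_\ell}(a_{u_\ell})=\varphi(w)$ for every $\ell$. A balance row on this star contains both chosen columns or neither. A cover row contains exactly one chosen column, the one with $\ell=\psi(\varphi(w))$. Both kinds of row meet their targets.

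So a row misses its target only if it involves an unsatisfied constraint or a deleted chosen column. By (2) and $\eta=q^{-2}$, the expected number of such rows is $O(DN/q)+Ne^{-\Omega(D)}$. Each costs at most $k^{O(1)}$. The expected residual cost is therefore $o(N/k^2)$, and Markov's inequality finishes the proof. ∎

For soundness, call an integer vector $\mathbf x$ *admissible* if $\|\mathbf x\|_1\le k^2N$. The *mass* of a site is the sum of $|x_j|$ over its columns. A site is *light* if its mass is at most $L_0=\lceil k^{\ln k}\rceil$. Let $m_0$ be the total mass of the light sites. The next lemma shows that this mass cannot cancel in the balance rows.

**Lemma 4 (No Cancellation).** *In a NO instance, with probability at least $1-e^{-3}$, every admissible $\mathbf x$ satisfies*
$$\|\mathbf B\mathbf x\|_1\ge\frac DJ\big((1-6\varepsilon)m_0-3\varepsilon N\big).$$

*Proof.* **Step 1: A uniform expansion bound.** Let $T$ be a set of columns and $X$ a set of sites. Let $\Gamma(T,X)$ count the balance rows, before deletion, that meet $T$ and have neither of their two sites in $X$. This is a binomial variable. Write $\mu(T,X)$ for its mean, and set
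$$\zeta(T,X)=3(|T|+|X|)\ln q+(2J+5)N/q.$$
Since $\mathbb E e^{-\varepsilon\Gamma}\le e^{-\varepsilon(1-\varepsilon)\mu}$, the inequality
$$\Gamma(T,X)\ge(1-\varepsilon)\mu(T,X)-\zeta(T,X)/\varepsilon\tag{3}$$
fails with probability at most $e^{-\zeta(T,X)}$. The sum of these probabilities over all pairs $(T,X)$ is at most
$$e^{-(2J+5)N/q}\,(1+q^{-3})^{(J+1)N(q^2+1)}\le e^{-3N/q}\le e^{-3}.$$
Assume from now on that (3) holds for all pairs, and fix an admissible $\mathbf x$.

**Step 2: Choosing a scale.** Let $m_\tau$ be the total mass of the sites with mass at most $k^{4\tau}L_0$. The sequence $N+m_\tau$ is nondecreasing and lies in $[N,(k^2+1)N]$. So some integer $\tau=O(\log k)$ satisfies
$$m_{\tau+1}-m_\tau\le(\varepsilon/J)(N+m_\tau).\tag{4}$$
Put $L=k^{4\tau}L_0$, so that $L=q^{o(1)}$. Let $X$ be the set of sites with mass above $k^4L$. Then $L|X|\le N/k^2$.

Let $\mathbf y$ be the restriction of $\mathbf x$ to sites of mass at most $L$. For $\theta=1,\dots,L$, put $T_\theta=\{j:|y_j|\ge\theta\}$. Each $T_\theta$ has at most $L$ columns per site, and $\sum_\theta|T_\theta|=m_\tau$. Finally, set
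$$U=\sum_j\omega_j|y_j|\ge(D/J)\,m_\tau.$$

**Step 3: Estimating the means.** If a row contains $n$ columns of $T_\theta$, the indicator that it meets $T_\theta$ is at least $n-\binom n2$. By Lemma 2, a random balance row contains in expectation at most $L^2q^{-2}$ pairs of $T_\theta$ from the same site. It contains at most $L^2q^{-3/2}$ pairs from different sites. In both bounds one factor $1/q$ comes from the choice of $\sigma$.

A random row has a site in $X$ with probability at most $|X|/N$. Given its star and its index $i$, the probabilities that it meets $T_\theta$ sum over $\theta$ to at most $2L/q$, because both sites have $\mathbf y$-mass at most $L$. Multiplying by the number $DNq$ of rows gives
$$\sum_\theta\mu(T_\theta,X)\ge U-2DNL^3q^{-1/2}-2DL|X|=U-o(N).$$
We also have
$$\sum_\theta\zeta(T_\theta,X)\le3(m_\tau+N/k^2)\ln q+(2J+5)NL/q=o(D)\,(N+m_\tau).$$
By (3),
$$\sum_\theta\Gamma(T_\theta,X)\ge(1-\varepsilon)U-o(D)\,(N+m_\tau).\tag{5}$$

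**Step 4: From expansion to loss.** Every row $R$ satisfies
$$\Big|\sum_{j\in R}y_j\Big|\ge2\max_{j\in R}|y_j|-\sum_{j\in R}|y_j|.$$
Sum this over the balance rows with no site in $X$. The maxima add up to $\sum_\theta\Gamma(T_\theta,X)$. By the deletion rule, the subtracted terms add up to at most $(1+\varepsilon)U$. On these rows, replacing $\mathbf y$ by $\mathbf x$ changes the total by at most $2D(m_{\tau+1}-m_\tau)$. Now (4) and (5) give
$$\|\mathbf B\mathbf x\|_1\ge(1-3\varepsilon)U-3\varepsilon\frac DJ(N+m_\tau)\ge\frac DJ\big((1-6\varepsilon)m_\tau-3\varepsilon N\big).$$
The claim follows from $m_\tau\ge m_0$. ∎

The constant $\lambda$ enters through the following inequality.

**Lemma 5 (Independent Coverage).** *Let $f$ be the pinball loss. For finitely many integers $z_j$ and independent Bernoulli$(1/K)$ variables $\xi_j$,*
$$\mathbb E f\Big(\sum_jz_j\xi_j-1\Big)\ge\lambda-\frac{\lambda+1}K\ge(1-\varepsilon)\lambda.$$

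*Proof.* Replace each term $z_j\xi_j$ with $z_j\ne0$ by the average of $|z_j|$ independent copies. By convexity the expectation does not increase, and all coefficients are now $\pm1$. A positive term and a negative term together have mean zero. By Jensen's inequality, removing such a pair does not increase the expectation either.

If only negative terms remain, the loss is at least $\kappa\ge\lambda$. Otherwise $n\ge0$ positive terms remain. Since $f(z)=z+(1+\kappa)z_-$, the expectation equals
$$n/K-1+(1+\kappa)(1-1/K)^n.$$
Put $v=n/(K-1)$. Then $(1-1/K)^n\ge e^{-v}$, so this is at least $(1-1/K)\big(v+(1+\kappa)e^{-v}\big)-1$. The minimum of $v+(1+\kappa)e^{-v}$ is $\lambda+1$, which gives the first inequality. The second uses $\lambda+1\le3\lambda$. ∎

**Lemma 6 (Soundness).** *In a NO instance, with probability at least $0.9$, every admissible $\mathbf x$ satisfies $f(\mathbf M\mathbf x-\mathbf r)\ge(1-10\varepsilon)\gamma DW$.*

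*Proof.* We work on the event of Lemma 4. It suffices to consider $\mathbf x$ with $f(\mathbf M\mathbf x-\mathbf r)\le\gamma DW$. Both losses satisfy $f(z)\ge|z|$ on the integers, so $f(\mathbf M\mathbf x-\mathbf r)\ge\|\mathbf B\mathbf x\|_1$. At most $k^2N/L_0$ sites are not light.

**Case 1: Power loss.** There are $W/s$ groups. The fraction whose row misses its target by more than $\varepsilon s$ is at most $D/(\varepsilon^ps^{p-1})=o(1)$. The fraction containing a site that is not light is at most $sk^2/L_0=o(1)$. Every other group has light mass at least $(1-\varepsilon)s$. Hence $m_0\ge(1-2\varepsilon)W$, and Lemma 4 gives $\|\mathbf B\mathbf x\|_1\ge(1-10\varepsilon)DW$.

**Case 2: Pinball loss.** Here Lemma 4 gives an upper bound, $m_0\le C_1N$ with $C_1=3(\lambda J^2+1)$. Put $C_2=\lceil KC_1/\varepsilon\rceil$, which is independent of $k$. Let $Y$ be the set of sites with mass above $C_2$. Then $|Y|\le C_1N/C_2+k^2N/L_0\le2\varepsilon N/K$. Let $\mathbf z$ be $\mathbf x$ with the sites in $Y$ set to zero.

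We take a union bound over all pairs $(Y,\mathbf z)$ that can arise. These have $|Y|\le2\varepsilon N/K$, and $\mathbf z$ is an integer vector that vanishes on $Y$ and has all site masses at most $C_2$. Their number is at most
$$(2q^2+2)^{C_2(J+1)N}=e^{O(N\log q)}.$$

Fix such a pair before the rows are drawn. For a random cover row $R$, let $Z=0$ if one of its $K$ sites lies in $Y$, and let $Z=f(\sum_{j\in R}z_j-1)$ otherwise. Then $0\le Z\le\kappa(KC_2+1)$. Moreover, $Z$ is at most the cost of $R$ under any $\mathbf x$ that yields $(Y,\mathbf z)$.

The row has a site in $Y$ with probability at most $2\varepsilon$. By Lemma 2, with probability $1-O(q^{-1/2})$, the values $\pi_{e_\ell}(a)$ are distinct over all pairs $(\ell,a)$ with $z_{(u_\ell,i,a)}\ne0$. Condition on a star and an index $i$ for which $Y$ is avoided and these values are distinct. The events $\psi(\pi_{e_\ell}(a))=\ell$ are then independent, each with probability $1/K$. Lemma 5 gives
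$$\mathbb EZ\ge(1-3\varepsilon)(1-\varepsilon)\lambda\ge(1-4\varepsilon)\lambda.$$

By Hoeffding's inequality, the sum of $Z$ over the $DW$ cover rows is below $(1-5\varepsilon)\lambda DW$ with probability $e^{-\Omega(DN)}$. Since $\log q=o(D)$, the union bound costs $o(1)$. The total failure probability is $e^{-3}+o(1)<0.1$. ∎

**Proof of Theorem 2.** Apply Lemma 1 with $g=\lfloor k/\Delta\rfloor-1$. Then $2g-1\le k$ and $(2g-1)D\ge(1-4\varepsilon)2k$.

In a YES instance, Lemma 3 bounds the first two terms of (1) by $(1+2\varepsilon)W$. In a NO instance, Lemma 6 shows that they total at least
$$(1-4\varepsilon)(1-10\varepsilon)\,2\gamma kW$$
for every admissible $\mathbf x$. Every other integer vector already has $f(\mathbf x)>k^2N\ge2\gamma kW$.

Each conclusion holds with probability at least $0.9$. By the reduction principle, a ratio below $2\gamma k(1-4\varepsilon)(1-10\varepsilon)/(1+2\varepsilon)$ would put NP in BPP. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

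**Proof of Theorem 3.** We use Håstad's theorem on linear equations modulo 2 [20], followed by the standard expander replacement [21]. Together they give absolute constants $\delta>0$ and $\Delta_0\ge2$ with the following property. Consider systems with at most three variables per equation and at most $\Delta_0$ occurrences of each variable. For every $\eta>0$, it is NP-hard to distinguish systems in which some assignment violates at most an $\eta$ fraction of the equations from those in which every assignment violates at least a $\delta$ fraction.

**Step 1: Integer equations.** Replace each equation $\sum x_v\equiv c\pmod 2$, where $c\in\{0,1\}$, by
$$\textstyle\sum x_v+y+y'=c+2,\qquad y+y''=1,\qquad y'+y''=1,$$
with three new variables. An integer solution has $y=y'$ and so satisfies the congruence. Conversely, a 0/1 solution of the congruence extends to a 0/1 solution of these equations.

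We obtain a system $(\mathbf M_0,\mathbf r_0)$ with $n_0$ rows, at most $2n_0$ columns, at most five ones per row and at most $\Delta_0$ ones per column. In the YES case, some 0/1 vector leaves at most $\eta n_0$ nonzero residuals, each of size at most $3$. In the NO case, every integer vector leaves at least $\delta n_0/3$ nonzero residuals.

**Step 2: Mixing.** Let $m=2^\ell-1$ be maximal subject to $3m\Delta_0\le k$, and take $\eta=(3m)^{-p}$. Let $\mathbf Q$ be the $m\times m$ matrix of inner products modulo 2 between the nonzero vectors of $\mathbb F_2^\ell$. Over the reals, $\mathbf Q^{\mathsf T}\mathbf Q=2^{\ell-2}(\mathbf I+\mathbf 1\mathbf 1^{\mathsf T})$, so $\|\mathbf Q\mathbf v\|_2^2\ge(m/4)\|\mathbf v\|_2^2$.

Put $\mathbf M=\mathbf Q\otimes\mathbf M_0$ and $\mathbf r=(\mathbf Q\mathbf 1)\otimes\mathbf r_0$. The residual of this system is $\mathbf Q\otimes\mathbf I$ applied to the residuals of $m$ copies of the original system. Apply Lemma 1 with $\Delta=m\Delta_0$ and $g=2$.

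**Step 3: The gap.** In the YES case, use the good vector in every copy. The first two terms of (1) total at most $2mn_0+3\eta mn_0(3m)^p=5mn_0$.

In the NO case, the $mn_0$ residuals have mean square at least $\delta m/12$. By the power mean inequality, their $p$-th powers sum to at least $mn_0(\delta m/12)^{p/2}$. Since $m=\Theta(k)$, the gap is $\Omega(k^{p/2})$. ∎

### A.2 Computing Integer Reconciled Forecasts

For a function $h$ on $\mathbb Z$, let $\bar h$ be its piecewise linear interpolant. If $h$ is convex on $\mathbb Z$ and $Y$ is an integer-valued random variable, Jensen's inequality gives
$$\mathbb Eh(Y)\ge\bar h(\mathbb EY).\tag{6}$$
Equality holds when $Y$ is obtained by rounding its mean at random.

**Proof of Theorem 4.** First let $\hat{\mathbf y}=(\hat{\mathbf a},\hat{\mathbf b})$ be integral, and put $\mathbf r=\hat{\mathbf a}-\mathbf A\hat{\mathbf b}$. An adjustment $\mathbf x$ has loss $F(\mathbf x)=f(\mathbf x)+f(\mathbf A\mathbf x-\mathbf r)$. Write $\Pi(t)$ for a Poisson variable with mean $t$.

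**Step 1: Poisson comparison.** The function $F$ is convex in each coordinate. By (6), applied one coordinate at a time, $\mathbb EF(\mathbf x')$ does not decrease if we instead draw the coordinates independently as
$$x'_j=\Pi(\lambda x_j)\ \text{ if }x_j\ge0,\qquad x'_j=-\Pi(\lambda'|x_j|)\ \text{ if }x_j<0.$$
Since $\lambda'\le\lambda$, we have $\mathbb Ef(\mathbf x')\le\lambda f(\mathbf x)$. The two scaling constants satisfy
$$\begin{aligned}\mathbb Ef(\Pi(\lambda)-1)&=\lambda-1+(1+\kappa)e^{-\lambda}=\lambda,\\ \mathbb Ef(1-\Pi(\lambda'))&=\kappa(\lambda'-1)+(1+\kappa)e^{-\lambda'}=\kappa\lambda'.\end{aligned}\tag{7}$$

**Step 2: One row.** Fix a row of $\mathbf A$ with target $r\in\mathbb Z$. Let $\alpha$ and $\beta$ be the sums of $(x_j)_+$ and $(x_j)_-$ over the row. Its residual is $\delta=\alpha-\beta-r$ before rounding and $\delta'=\Pi(\lambda\alpha)-\Pi(\lambda'\beta)-r$ afterwards. We claim that
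$$\mathbb Ef(\delta')\le\lambda\alpha+\kappa\lambda'\beta+2\lambda f(\delta).\tag{8}$$

Suppose $r\ge0$, and let $\alpha_0=\min(\alpha,r)$. Split $\Pi(\lambda\alpha)$ into parts with means $\lambda\alpha_0$ and $\lambda(\alpha-\alpha_0)$. Adding and subtracting an independent $\Pi(\lambda(r-\alpha_0))$ gives
$$\delta'=[\Pi(\lambda r)-r]-\Pi(\lambda(r-\alpha_0))+\Pi(\lambda(\alpha-\alpha_0))-\Pi(\lambda'\beta).$$
The bracket is distributed as a sum of $r$ copies of $\Pi(\lambda)-1$. Since $f$ is subadditive, (7) yields
$$\mathbb Ef(\delta')\le\lambda\alpha+\kappa\lambda'\beta+(1+\kappa)\lambda(r-\alpha_0).$$
Now (8) follows from $r-\alpha_0\le\delta_-$ and $1+\kappa\le2\kappa$.

Suppose $r<0$, and let $\beta_0=\min(\beta,|r|)$. In the same way,
$$\delta'=[\,|r|-\Pi(\lambda'|r|)\,]+\Pi(\lambda'(|r|-\beta_0))-\Pi(\lambda'(\beta-\beta_0))+\Pi(\lambda\alpha),$$
and therefore
$$\mathbb Ef(\delta')\le\lambda\alpha+\kappa\lambda'\beta+(1+\kappa)\lambda'(|r|-\beta_0).$$
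Here $|r|-\beta_0\le\delta_+$. The function $(1+\kappa)\ln(1+1/\kappa)$ decreases in $\kappa$, so $(1+\kappa)\lambda'\le2\ln2\le2\lambda$. This proves (8).

**Step 3: Summation.** Each column lies in at most $2k+1$ rows. Hence
$$\mathbb EF(\mathbf x')\le(2k+2)\lambda f(\mathbf x)+2\lambda f(\mathbf A\mathbf x-\mathbf r)\le(2k+2)\lambda F(\mathbf x),$$
which is the first claim.

**Step 4: Fractional base forecasts.** Let $\hat{\mathbf y}'$ be the rounded forecasts, and let $\mathbf b^*$ be an integer optimum for $\hat{\mathbf y}$. For an integer $z$, the map $t\mapsto f(z-t)$ is linear between consecutive integers. Thus $\mathbb Ef(\mathbf S\mathbf b^*-\hat{\mathbf y}')=\mathrm{OPT}$. By the first claim, the output has expected loss at most $(2k+2)\lambda\cdot\mathrm{OPT}$ against $\hat{\mathbf y}'$.

If $\hat y_i$ has fractional part $\theta$, then $\mathbb Ef(\hat y'_i-\hat y_i)=(1+\kappa)\theta(1-\theta)$. Every integer forecast pays at least $\min(\theta,1-\theta)$ on that coordinate. So $\mathbb Ef(\hat{\mathbf y}'-\hat{\mathbf y})\le(1+\kappa)\mathrm{OPT}$, and subadditivity gives the second claim. ∎

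**Proof of Theorem 5.** Let $f_i(z)=|z-\hat y_i|^p$, and define
$$R(\mathbf b)=\sum_i\bar f_i\big((\mathbf S\mathbf b)_i\big).$$
This function is convex, is at least the loss, and equals the loss at integer points. If $\hat{\mathbf y}$ is integral and coherent, we return it. Otherwise $\mathrm{OPT}$ is at least inverse exponential in the input size. For any fixed $\varepsilon>0$, the ellipsoid method then finds a vector $\mathbf b$ with polynomially many binary digits and $R(\mathbf b)\le(1+\varepsilon)\mathrm{OPT}$.

**Case 1: $1<p\le2$.** Round $\mathbf b$ at random, and let $\theta_j$ be the fractional part of $b_j$. For every real $t$,
$$|t+1|^p+|t-1|^p\le2(t^2+1)^{p/2}\le2|t|^p+2.$$
So $z^2-f_i(z)$ is convex on $\mathbb Z$. Applying (6) to this function and to the rounded value $Y_i$ of series $i$ gives
$$\mathbb Ef_i(Y_i)\le\bar f_i(\mathbb EY_i)+\operatorname{Var}Y_i.$$
For path series the variance term can be dropped, by the equality case of (6). The expected loss is therefore at most $R(\mathbf b)+(2k+1)\sum_j\theta_j(1-\theta_j)$. The path term of $j$ in $R(\mathbf b)$ is at least
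$$\min_{t\in[0,1]}\big[(1-\theta_j)t^p+\theta_j(1-t)^p\big]\ge\min_{t\in[0,1]}\big[(1-\theta_j)t^2+\theta_j(1-t)^2\big]=\theta_j(1-\theta_j).$$
Hence the expected loss is at most $(2k+2)R(\mathbf b)$.

**Case 2: $p>2$.** We use the following theorem from [13]. Given vectors $\mathbf v_1,\dots,\mathbf v_m$ of Euclidean norm at most $1$, a randomized polynomial-time algorithm finds signs $\chi_j$ such that $\mathbf Y=\sum_j\chi_j\mathbf v_j$ satisfies
$$\mathbb Ee^{\langle\mathbf w,\mathbf Y\rangle}\le e^{C_0\|\mathbf w\|_2^2}\quad\text{for all }\mathbf w,$$
where $C_0$ is an absolute constant. Let $\mathbf P$ be the orthogonal projection onto the span of the $\mathbf v_j$. Then $Y_i=\langle\mathbf P\mathbf e_i,\mathbf Y\rangle$, and the subgaussian moment bound gives
$$\mathbb E\|\mathbf Y\|_p^p\le C_p\sum_i\|\mathbf P\mathbf e_i\|_2^p\le C_p\sum_i\|\mathbf P\mathbf e_i\|_2^2\le C_pm.\tag{9}$$

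Write $b_j=b_j^\circ+\sigma_j\theta_j$ with $b_j^\circ\in\mathbb Z$, $\sigma_j=\pm1$ and $0\le\theta_j\le1/2$. The path term of $j$ in $R(\mathbf b)$ is at least $2^{1-p}\theta_j$. So the initial sum $\Phi=\sum_j\theta_j$ is at most $2^{p-1}R(\mathbf b)$.

We clear the binary digits of the $\theta_j$ from last to first, keeping $\theta_j\in[0,1]$ and $\sum_j\theta_j\le\Phi$. At digit $\ell$, at most $2^\ell\Phi$ of the $\theta_j$ are odd multiples of $2^{-\ell}$. Apply the cited theorem to the corresponding columns of $\mathbf S$, each multiplied by $\sigma_j/\sqrt{2k+2}$. Negate all the signs if their sum is positive, and add $2^{-\ell}\chi_j$ to each of these $\theta_j$. This clears the digit and preserves both invariants.

By (9) and Minkowski's inequality, the final integer vector $\mathbf b'$ satisfies
$$\big(\mathbb E\|\mathbf S\mathbf b'-\hat{\mathbf y}\|_p^p\big)^{1/p}\le R(\mathbf b)^{1/p}+\sqrt{2k+2}\sum_{\ell\ge1}2^{-\ell}(C_p2^\ell\Phi)^{1/p}=O(\sqrt k)\,R(\mathbf b)^{1/p}.$$
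Taking $p$-th powers completes the proof. ∎

### A.3 Relationship to FlowRec

**Proof of Corollary 1.** Theorem 4 gives the upper bound.

For the lower bound, take $q$ variables and one constraint on them for every shift vector in $\mathbb F_q^{\,q}$. The word of a random constraint is exactly uniform under every assignment, so this is a NO instance. Repeat all constraints to make $N$ as large as needed, and apply the pinball construction of Appendix A.1. By the proof of Theorem 2, with probability at least $0.9$,
$$\mathrm{OPT}\ge(1-14\varepsilon)\,2\lambda kW\quad\text{for every }\mathbf h.$$

Now let $\mathbf x$ equal $-q^{-2}$ on all columns with $i=0$ and $q^{-2}$ on all other columns. Before deletion, each balance row contains $q$ columns of each sign, and each cover row contains $q^2$ positive columns. All targets are therefore met, and $f(\mathbf x)=(J+\kappa)N\le(1+\varepsilon)W$.

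By (2) and Markov's inequality, with probability at least $0.9$, deletion adds at most $\varepsilon W$ to the middle term of (1). Choose $\mathbf h$ by rounding $\mathbf H\mathbf x$ to integers. The last term of (1) is then bounded independently of $N$, so it is at most $\varepsilon W$ for large $N$. Thus $\mathrm{OPT}_{\mathbb R}\le(1+3\varepsilon)W$.

Both events hold together with positive probability. Since $\varepsilon$ is arbitrary, the corollary follows. ∎
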